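# Instance-Optimal Pure Exploration in Multinomial Logit Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many pulls are needed to identify the best assortment in the multinomial logit bandit, for every capacity $K$. We define an instance complexity $H_*$ and give a polynomial-time algorithm that makes $\tilde O(H_*)$ pulls. We then show that every algorithm needs $\Omega(H_*)$ pulls on every instance whose preferences are bounded away from $1$. The quantity $H_*$ is at most a constant times the complexities of Karpov and Zhang and of Yang, and it can be polynomially smaller than both.

## 1 Introduction

An instance of the *multinomial logit bandit* (MNL-bandit) has $N$ items and a capacity $K\le N$. Item $i$ has a known reward $r_i\in(0,1]$ and an unknown preference $v_i\in(0,1]$. An *assortment* is a set $S\subseteq[N]$ with $|S|\le K$. Write $v(S)=\sum_{i\in S}v_i$. A *pull* of $S$ returns $i\in S$ with probability $v_i/(1+v(S))$, and otherwise returns "no purchase".

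**Definition 1 (expected reward).** The expected reward of $S$ under $\mathbf w\in\mathbb R_{\ge0}^N$ is
$$R(S,\mathbf w)=\frac{\sum_{i\in S}r_iw_i}{1+w(S)}.$$

As in earlier work, we assume that $R(\cdot,\mathbf v)$ has a unique maximizer $S^*$. In *pure exploration* we must output $S^*$ with probability $1-\delta$ using few pulls. We sort and rescale the rewards so that $1=r_1\ge\dots\ge r_N$; rescaling can only decrease the earlier bounds quoted below. Let
$$\theta=R(S^*,\mathbf v),\qquad W=1+v(S^*),\qquad r^*=\max_{i\in S^*}r_i,\qquad \eta_i=v_i(r_i-\theta).$$

**Instance Complexity.** For $\mathbf m\in\mathbb R^N_{\ge0}$ let
$$\operatorname{cost}(\mathbf m)=\max_i m_i+\sum_i\Big(v_i+\frac1K\Big)m_i .$$
Up to a constant factor, this many pulls suffice to collect $m_i$ samples of each item $i$.

Karpov and Zhang (2022) use the complexity $H_2=\operatorname{cost}((\Delta_i^{-2})_i)$. With $\eta^{(k)}$ denoting the $k$-th largest $\eta_i$, their gaps are as follows.

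- For $j\notin S^*$, $\Delta_j=\eta^{(K)}-\eta_j$ if $|S^*|=K$, and $\Delta_j=-\eta_j$ otherwise.
- For $i\in S^*$, $\Delta_i=\min\{\eta^{(K)}-\eta^{(K+1)},\ \min_{l\in S^*}(r_l-\theta)\}$.

They prove an upper bound of $\tilde O(K^2H_2)$, and a lower bound of $\Omega(H_2/K^2)$ on particular instances. They ask for tight bounds for general $K$.

Our complexity treats the uncertainty about individual preferences separately from the uncertainty about $\theta$. Fix any constant $\kappa\in(0,1)$, say $0.01$. Hidden constants depend only on $\kappa$.

**Definition 2 (box).** $\operatorname{Box}(\mathbf m)$ is the set of $\mathbf w$ such that, for all $i$,
$$m_i(\sqrt{w_i}-\sqrt{v_i})^2\le1\quad\text{and}\quad 0\le w_i\le\max\{1,v_i+\kappa\}.$$

**Definition 3 (window).** For a cap $c\in2^{\mathbb Z}$ and $h\ge1$, let $r_i^c=\min\{r_i,c\}$ and
$$\theta_c=\frac1W\sum_{i\in S^*}v_ir_i^c,\qquad \sigma_c^2=\sum_{i\in S^*}v_i(r_i^c-\theta_c)r_i^c,\qquad \gamma_c(h)=\frac1W\Big(\frac{\sigma_c}{\sqrt h}+\frac{\min\{c,r^*\}}h\Big).$$
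The *window* of $h$ is $[t_-(h),t_+(h)]$, where
$$t_-(h)=\max\Big\{0,\ \sup_c\,(\theta_c-\gamma_c(h))\Big\},\qquad t_+(h)=\theta+\gamma_1(h).$$

The window contains $\theta$ and lies within $\theta\pm\gamma_1(h)$. The caps are there because a lower estimate of $\theta$ can discount rare items of high reward, while an upper estimate cannot.

Call an assortment *top at* $(\mathbf w,t)$ if it maximizes $\sum_{i\in S}w_i(r_i-t)$ over all assortments $S$.

**Definition 4 (instance complexity $H_*$).** A number $h\ge1$ is *sufficient* if there is $\mathbf m$ with $\operatorname{cost}(\mathbf m)\le h$ such that $S^*$ is top at $(\mathbf w,t)$ for all $\mathbf w\in\operatorname{Box}(\mathbf m)$ and all $t$ in the window of $h$. Let $H_*$ be the infimum of the sufficient numbers.

**Our Results.** Algorithm 3 finds $S^*$ with $\tilde O(H_*)$ pulls on every instance (Theorem 5). It needs no knowledge of $\mathbf v$, and its bound has no additive term in $N$ or $K$. Since $H_*=O(H_2)$ (Lemma 2), this removes the factor $K^2$ from the bound of Karpov and Zhang.

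Conversely, on each instance with $\max_iv_i\le1-\kappa$, every correct algorithm needs $\Omega(H_*)$ pulls, even an algorithm designed for that instance (Theorem 13). Without some such margin, no algorithm is instance-optimal within a factor $o(K)$ (Remark 14).

### 1.1 Related Work

Rusmevichientong, Shen and Shmoys (2010) and Sauré and Zeevi (2013) identify $S^*$ when the reward gap to the second-best assortment is known. Besides Karpov and Zhang, the closest work is by Yang (2021). Let $\Delta'_i$ be $\theta$ minus the best reward of an assortment that disagrees with $S^*$ on item $i$, and let $H_{\rm yang}=\sum_i(\Delta_i')^{-2}$. Yang's algorithm makes $\tilde O(NK+H_{\rm yang})$ pulls, a bound incomparable with $\tilde O(K^2H_2)$.

Lemma 2 also shows that $H_*=O(H_{\rm yang})$. The following examples, verified in Appendix A.3, show that the gain over both bounds can be polynomial.

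**Example 1.** Let $N\ge2K$ and $v_i=1/K$ for all $i$. The first $K$ rewards are $1$ and the rest are $1/2$. Then $K^2H_2=\Theta(NK^3)$ and $H_{\rm yang}=\Theta(NK^2)$, whereas
$$H_*=\Theta\big(K+\min\{N^{2/3},K^2\}\big).$$
For $N=K^2$ these are of order $K^5$, $K^4$ and $K^{4/3}$. The exponent $2/3$ shows that the true complexity is not additive over items.

**Example 2.** Let all rewards be $1$. Let $v_i=1$ for $i\le K$ and $v_i=\epsilon<1/K$ for $i>K$, where $4\le K\le N/2$. On this instance of Karpov and Zhang, $K^2H_2=\Theta(K^5+NK^3)$ and $H_{\rm yang}=\Theta(NK^4)$. We have $H_*=O(K+N/K)$.

Lee and Oh (2026) treat $d$-dimensional linear utilities. Their bound has leading term $\tilde O(d/\min_i(\Delta_i')^2)$, and in our setting $d=N$, so it is no smaller than $H_{\rm yang}$. Fang (2022) studies the fixed-budget problem. Chen, Li and Mao (2018) and Saha and Gopalan (2020) give instance-optimal bounds for finding the most preferred items, a problem without rewards.

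We use several existing ideas.

- Repeating an assortment until no purchase occurs is due to Agrawal et al. (2019).
- Successive accepts and rejects is due to Bubeck, Wang and Viswanathan (2013), and Yang applied it to MNL-bandit.
- Wang, Chen and Zhou (2018) search over a reward threshold to minimize regret without a capacity.
- Describing instance complexity by a cheapest allocation of samples follows Garivier and Kaufmann (2016) and Chen et al. (2017).

## 2 Preliminaries

Write $x_+=\max\{x,0\}$ and $G(t)=\max_S\sum_{i\in S}v_i(r_i-t)$. Definition 1 gives
$$R(S,\mathbf w)-t=\frac{\sum_{i\in S}w_i(r_i-t)-t}{1+w(S)}.\tag{1}$$
The next observation is standard and follows from (1).

**Observation 1.** An assortment is optimal under $\mathbf w$ if and only if it is top at $(\mathbf w,\max_SR(S,\mathbf w))$. The function $t-G(t)$ is strictly increasing and vanishes at $\theta$.

An assortment is top exactly when no single deletion, feasible insertion or swap increases its sum. By uniqueness, $r_i>\theta$ on $S^*$, and hence $r_i^c\ge\theta_c$ on $S^*$. Since $\sum_{i\in S^*}v_i(r_i^c-\theta_c)=\theta_c$, we also have
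$$\sigma_c^2=\theta_c^2+\sum_{i\in S^*}v_i(r_i^c-\theta_c)^2.\tag{2}$$
In particular $\theta_c\le\sigma_c$. We abbreviate $\sigma=\sigma_1$. The three lemmas of this section are proved in Appendix A.

**Lemma 2.** $H_*=O(\min\{H_2,H_{\rm yang}\})$.

An *epoch* on $S$ pulls $S$ until no purchase occurs. The number $X_i$ of purchases of $i\in S$ in an epoch is geometric with mean $v_i$. The length of the epoch is geometric with mean $1+v(S)$. Our two estimators use integer parameters $T\ge16$ and $L$, which the main algorithm sets.

The first estimator is Sample$(\mathbf m)$, for an integer vector $\mathbf m$. List $m_i$ consecutive copies of each item $i$, and deal the list cyclically into $\max\{\max_im_i,\lceil\sum_im_i/K\rceil\}$ sets. Each set then has at most $K$ items, all distinct. Run $L$ epochs on each set, and let $\hat v_i$ be the average of the $Lm_i$ observed values of $X_i$.

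**Lemma 3.** With probability $1-O(N)e^{-\Omega(L)}$, Sample$(\mathbf m)$ makes at most $2L(1+\operatorname{cost}(\mathbf m))$ pulls, and $|\sqrt{\hat v_i}-\sqrt{v_i}|\le m_i^{-1/2}$ whenever $m_i>0$.

The second estimator measures a whole sum at once, so that errors on individual items do not accumulate. For an assortment $A$, a threshold $t>0$ and a cap $c$, put
$$\mu=\sum_{i\in A}v_i(r_i^c-t)_+,\qquad q=\sum_{i\in A}v_i(r_i^c-t)_+\,r_i^c,\qquad \rho=\max_{i\in A}r_i^c,$$
with $\rho=0$ if $A$ is empty.

> **Algorithm 1: Probe$(A,t,c)$**
>
> 1. A *trial* keeps each $i\in A$ independently with probability $(1-t/r_i^c)_+$ and runs one epoch on the kept items. It records $Y=\sum_ir_i^cX_i$ and $Z=\sum_i(r_i^c)^2X_i$.
> 2. Run $L$ batches of $64T$ trials. Cut a batch short once it has more than $4096T$ purchases.
> 3. If more than $L/8$ batches were cut, return $[2t,\infty)$.
> 4. Let $\hat\mu$ and $\hat q$ be the medians, over the uncut batches, of the batch averages of $Y$ and $Z$. Let $\bar q=2\hat q+6\rho^2/T$.
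> 5. Return the interval $\hat\mu\pm2(\sqrt{3\bar q}+\hat\mu)/\sqrt T$.

**Lemma 4.** Probe makes $O(TL)$ pulls. With probability $1-O(1)e^{-\Omega(L)}$, its output contains $\mu$, and it either equals $[2t,\infty)$ or has length
$$O\Big(\frac{\sqrt q+\mu}{\sqrt T}+\frac\rho T\Big).$$

## 3 The Algorithm

Algorithm 3 doubles a budget $T$. For each budget it finds thresholds $\underline t\le\theta\le\bar t$, and it stops if one assortment is top at both.

The subroutine Select looks for a top assortment at a given threshold. It samples only a prefix $P$ of the items, chosen to fit the budget, and treats every other item as having preference $1$. Accordingly, let $\tilde v_i=v_i$ for $i\in P$ and $\tilde v_i=1$ otherwise, and define the *score*
$$x_i(t)=\sqrt{\tilde v_i(r_i-t)_+}.$$
Scores can be tied when $t$ is far from $\theta$, so Select may not finish. It therefore returns the set $A$ of items accepted so far, together with a bound $z$ on the value of the unfilled slots. Below, $C$ is a sufficiently large constant.

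> **Algorithm 2: Select$(t)$**
>
> 1. Set $A\leftarrow\emptyset$, $U\leftarrow\{i:r_i>t\}$ and $z\leftarrow\infty$. If $|U|\le K$, return $(U,0)$.
> 2. For each *level* $\epsilon=1,\frac12,\dots,2^{-J}$:
>    - (a) Run Sample with $m_i=\lceil(r_i-t)/\epsilon^2\rceil$ on $U\cap P$ and $m_i=0$ elsewhere. If it exceeds $CTL$ pulls, abort it and go to Step 3.
>    - (b) For $i\in U$ let $\hat x_i=\sqrt{\hat v_i(r_i-t)}$, where $\hat v_i=1$ for $i\notin P$. Let $k=K-|A|$, and let $\hat y_k,\hat y_{k+1}$ be the $k$-th and $(k+1)$-th largest of the $\hat x_i$.
>    - (c) Move all $i$ with $\hat x_i>\hat y_{k+1}+2\epsilon$ from $U$ to $A$. Delete from $U$ all $i$ with $\hat x_i<\hat y_k-2\epsilon$.
>    - (d) If $|A|=K$, set $z\leftarrow0$ and go to Step 3. Otherwise set $z\leftarrow(K-|A|)\max_{i\in U}(\hat x_i+\epsilon)^2$.
> 3. Return $(A,z)$ if $A\subseteq P$, and $(\emptyset,\infty)$ otherwise.

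> **Algorithm 3: Finding the best assortment**
>
> For $T=16,32,64,\dots$:
>
> 1. Set $J\leftarrow\lceil3\log_2(KT)\rceil$ and $L\leftarrow\lceil C\ln(NJ/\delta)\rceil$.
> 2. Split $[N]$ into consecutive blocks of $K$ items, the last possibly shorter. Run $L$ epochs on each block in turn, stopping after $TL$ pulls. Let $P$ be the union of the completed blocks.
> 3. Bisect $[0,1]$ for $J$ steps. At a midpoint $t$, compute $(A,z)\leftarrow$ Select$(t)$ and $[a,b]\leftarrow$ Probe$(A,t,1)$. Keep the left half if $b+z<t$, and the right half otherwise. Let $\bar t$ be the final right endpoint.
> 4. Compute $(\hat S,\hat z)\leftarrow$ Select$(\bar t)$.
> 5. For each $c\in\{1,\frac12,\dots,2^{-J}\}$, bisect $[0,1]$ for $J$ steps. At a midpoint $t$, compute $[a,b]\leftarrow$ Probe$(\hat S,t,c)$. Keep the right half if $a>t$, and the left half otherwise. Let $\underline t$ be the largest final left endpoint over all $c$.
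> 6. If $\hat z=0$ and Select$(\underline t)$ returns $(\hat S,0)$, output $\hat S$.

**Theorem 5.** Let $\delta\in(0,\frac12)$. With probability at least $1-\delta$, Algorithm 3 outputs $S^*$ after at most
$$\Gamma=O\Big(H_*\ln^2(3KH_*)\,\ln\Big(\frac N\delta\ln(3KH_*)\Big)\Big)$$
pulls, in time polynomial in $N$ and $\Gamma$.

The remainder of this section proves Theorem 5.

**Correctness.** For the analysis, imagine that interrupted sampling is carried to its end. Let $\mathcal E$ be the event that the following hold in every round.

- All calls to Sample and Probe satisfy the conclusions of Lemmas 3 and 4.
- In Step 2 of Algorithm 3, each block $B$ takes between $\frac12L(1+v(B))$ and $2L(1+v(B))$ pulls.

**Lemma 6.** $\Pr[\mathcal E]\ge1-\delta$.

*Proof.* A round has $O(J^2)$ calls and at most $N$ blocks, all using fresh pulls. By Lemmas 3, 4 and 15 and the choice of $L$, it fails with probability at most $\delta/J^2\le\delta/\log_2^2T$. These bounds sum to at most $\delta$. ∎

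We assume $\mathcal E$ from now on. For a call Select$(t)$, order the items with $r_i>t$ by decreasing score $x_i=x_i(t)$, breaking ties arbitrarily. Let $S_t$ consist of the first $K$ of them, or all of them if there are fewer. If there are more than $K$, let $y$ be the $(K+1)$-th score. Call a completed level *open* if it ends with $|A|<K$.

**Lemma 7.** Throughout Step 2 of Select$(t)$, we have $A\subseteq S_t\subseteq A\cup U$. After an open level $\epsilon$, the set $U$ meets both $S_t$ and its complement, its scores differ by at most $6\epsilon$, and
$$y-6\epsilon\le x_i\le\hat x_i+\epsilon\le y+6\epsilon\qquad(i\in U).\tag{3}$$
The output $(A,z)$ satisfies
$$G(t)\le\sum_{i\in A}v_i(r_i-t)+z.\tag{4}$$

*Proof.* Lemma 3 gives $|\hat x_i-x_i|\le\epsilon$. By induction, $S_t\setminus A$ consists of the first $k$ items of $U$. An accepted item has a strictly larger score than $|U|-k$ items of $U$. A deleted item has a strictly smaller score than $k$ items of $U$. So the inclusions are preserved.

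If $\hat y_k-\hat y_{k+1}>2\epsilon$, then $k$ items are accepted and $|A|=K$. Otherwise fewer than $k$ are accepted, and none of the $k+1$ largest estimates is deleted. Then $|A|<K<|A\cup U|$, so $U$ meets both $S_t$ and its complement. The remaining estimates lie in an interval of length at most $4\epsilon$. Hence $x_i\le\hat x_i+\epsilon\le x_l+6\epsilon$ for all $i,l\in U$. Since $U$ has a score at least $y$ and a score at most $y$, (3) follows.

Finally, $G(t)\le\sum_{i\in S_t}x_i^2\le\sum_{i\in A}x_i^2+z$, which is (4) when $A\subseteq P$. For the outputs $(U,0)$ and $(\emptyset,\infty)$, (4) is immediate. ∎

In Step 3 of Algorithm 3, $b+z<t$ implies $G(t)<t$ by (4). In Step 5, $a>t$ implies $G(t)\ge\mu>t$. So $\underline t\le\theta\le\bar t$ by Observation 1.

If the algorithm outputs $\hat S$, then (4) shows that $\hat S$ is top at $(\mathbf v,\underline t)$ and at $(\mathbf v,\bar t)$. Being top is a system of inequalities that are affine in $t$. So $\hat S$ is top at $(\mathbf v,\theta)$, and therefore $\hat S=S^*$.

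**Pull Complexity.** Fix a sufficient $h\le2H_*$ and a vector $\mathbf m$ witnessing it. Write $t_\pm=t_\pm(h)$ and $\gamma=\gamma_1(h)$. We show that the algorithm stops in any round with $T\ge C'h$, where $C'$ is a large constant. The hidden constants in Lemmas 8–12 depend on neither $C$ nor $C'$.

Call the instance *separated* if $r_j\le t_-$ for all $j\notin S^*$, and *contested* otherwise. We first turn sufficiency into bounds on score gaps.

**Lemma 8.**

(a) We have $r_i\ge\theta+\gamma$ for all $i\in S^*$, and $\gamma\ge1/(2Kh^2)$.

(b) In the contested case, $|S^*|=K\le h$ and $S^*\subseteq P$. Moreover, there is a vector $\mathbf M$ supported on $P$, with $1\le M_l=O(h)$ on $P$ and $\operatorname{cost}(\mathbf M)=O(T)$, such that
$$x_i(t)-x_j(t)\ge\sqrt{(r_l-t)_+/M_l}\tag{5}$$
for all $t\in[t_-,t_+]$, $i\in S^*$, $j\notin S^*$ and $l\in\{i,j\}\cap P$.

*Proof.* (a) The first claim holds because $S^*$ is top at $(\mathbf v,t_+)$. For the second we show $r^*\ge1/h$. This is trivial if $1\in S^*$. Otherwise, since $m_1\le h$, the box contains a vector that has $w_1\ge1/h$ and agrees with $\mathbf v$ elsewhere. The swap inequality at $\theta$ gives $(1-\theta)/h\le r^*-\theta$, so $r^*\ge1/h$. Now use $\gamma\ge r^*/(Wh)$ and $W\le2K$.

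(b) Take $j_0\notin S^*$ with $r_{j_0}>t_-$. Inserting $j_0$ would increase the sum at $(\mathbf v,t_-)$, so $|S^*|=K$. Also $m_iv_i>1$ for every $i\in S^*$. Otherwise the box would allow $w_i=0$, and swapping $i$ for $j_0$ would increase the sum. Thus $h\ge\sum_iv_im_i\ge K$.

Let $p$ be the first index with $m_p\le1$, or $p=N+1$ if there is none. If $p\le N$, then $p\notin S^*$ and the box allows $w_p=1$. So for $i\in S^*$ and $t$ in the window,
$$(\sqrt{v_i}-m_i^{-1/2})^2(r_i-t)\ge r_p-t.\tag{6}$$
Taking $t=\theta$ gives $r_i>r_p$. Hence $S^*\subseteq[p-1]$.

The blocks that meet $[p-1]$ satisfy
$$\sum_B(1+v(B))\le\sum_{i<p}(v_i+1/K)+K+1\le3h.$$
They take at most $6hL\le TL$ pulls, so $[p-1]\subseteq P$. The lower bound on block lengths in $\mathcal E$ gives $\sum_{i\in P}(v_i+1/K)\le2T$. Therefore $M_l=\max\{m_l,9/\kappa^2\}$, for $l\in P$, has the stated size and cost.

For $l=j$, raise $\sqrt{v_j}$ by $M_j^{-1/2}\le\kappa/3$. This stays in the box, and the swap inequality gives (5). For $l=i$ and $j\in P$, lower $\sqrt{v_i}$ by $m_i^{-1/2}$ and argue in the same way. For $l=i$ and $j\notin P$, use (6) and $r_j\le r_p$. ∎

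By Lemma 3 and the choice of $C$, a level whose sample vector has cost $O(T)$ is not aborted. In the contested case this applies to the first level, whose vector is at most $\mathbf M$.

**Lemma 9.** If $t\in[t_-,\theta+\gamma/2]$, then Select$(t)$ returns $(S^*,0)$.

*Proof.* Every $i\in S^*$ has $r_i-t\ge\gamma/2$. If no other item has $r_i>t$, then Step 1 returns $(S^*,0)$. Otherwise the instance is contested, and (5) gives $S_t=S^*$.

After an open level $\epsilon$, Lemma 7 and (5) give $r_l-t\le36\epsilon^2M_l$ for all $l\in U\cap P$. So the next level has cost $O(T)$ and is not aborted. For $l\in U\cap S^*$, the same inequality gives $\gamma=O(\epsilon^2h)$. By Lemma 8(a) this is impossible for $\epsilon=2^{-J}\le(KT)^{-3}$. Hence some level ends with $A=S^*$. ∎

The next lemma is the main step. For $t$ above $\theta$, it shows that ties can exhaust the budget only after they have become too small to affect the comparison of $G(t)$ with $t$.

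**Lemma 10.** Let $t\ge\theta+\gamma/4$ and $d=t-G(t)$. The output of Select$(t)$ satisfies $A\subseteq S_t$ and
$$\sum_{i\in A}v_i(r_i-t)+z\le G(t)+d/2.$$
In the contested case, $S_t\subseteq P$.

*Proof.* In the separated case Step 1 returns, and the left side equals $G(t)$. So assume the contested case.

For $j\notin P$ with $r_j>t$ and any $i\in S^*$, (5) gives $v_i(r_i-\theta)>r_j-\theta$. As $v_i\le1$, this implies $v_i(r_i-t)>r_j-t$, so $j\notin S_t$. Thus $S_t\subseteq P$ and $G(t)=\sum_{i\in S_t}x_i^2$. This proves the lemma when $z=0$.

Since $G(t)\le\theta$, both terms of
$$d=(t-\theta)+(\theta-G(t))\tag{7}$$
are nonnegative. After an open level $\epsilon$, put
$$k=K-|A|,\qquad \omega=(y+6\epsilon)^2-y^2.$$
By (3), $\sum_{i\in A}x_i^2+z-G(t)\le k\omega$. At the last level $\epsilon=2^{-J}$ we have $k\omega\le48K2^{-J}\le\gamma/8\le d/2$. So it suffices to prove that *if $d<2k\omega$ after an open level, then the next level has cost $O(T)$.*

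Let $\xi_i=x_i(\theta)\ge x_i$. The $K$ largest values $\xi_i$ belong to $S^*$, and the $(K+1)$-th is at least $y$. Let $B^*$ consist of the $k$ items of $S^*$ with the smallest $\xi_i$. We have $\sum_{i\in A}x_i^2\le\sum_{i\in S^*\setminus B^*}\xi_i^2$, and each of the $k$ items of $S_t\setminus A$ has $x_i^2\le y^2+\omega$. Therefore
$$\sum_{i\in B^*}(\xi_i^2-y^2)\le\theta-G(t)+k\omega<3k\omega.$$
The summands are nonnegative. So there is a set $F\subseteq S^*$ with $|F|\ge k/2$ on which
$$y^2\le\xi_i^2\le y^2+6\omega\le(y+36\epsilon)^2.$$

Call $l\in P$ *near* if $|\xi_l-y|\le36\epsilon$, and let $\nu$ be the number of near items. We bound the cost of the near items and of the remaining items separately.

*Near items.* Apply (5) at $\theta$. Compare a near item outside $S^*$ with an item of $F$, and a near item in $S^*$ with the best item outside $S^*$. This gives
$$(r_l-\theta)_+=O(\epsilon^2M_l)\qquad\text{for every near }l.\tag{8}$$
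So near items contribute $O(\operatorname{cost}(\mathbf M))=O(T)$ to the next level.

*Remaining items.* Let $D$ be the set of items of $U\cap P$ that are not near. Every $j\in(A\cup U)\cap P$ outside $S^*$ is near, because
$$y-6\epsilon\le x_j\le\xi_j\le\min_{i\in F}\xi_i\le y+36\epsilon.$$
Hence $D\subseteq S^*$. The sets $F$ and $A\setminus S^*$ are disjoint and consist of near items, so
$$k\le2\nu,\qquad |D|\le K-|A\cap S^*|=k+|A\setminus S^*|\le2\nu.$$
For $i\in D$ we have $v_i(t-\theta)=\xi_i^2-x_i^2>5\omega$, while $t-\theta<2k\omega$ by (7). Thus $v_i>1/k$.

Let $\beta=1+4(y/\epsilon+6)^2$. By (3), the entry of $i\in D$ in the next sample vector is
$$\lceil4x_i^2/(v_i\epsilon^2)\rceil\le\beta/v_i\le k\beta.$$
So $D$ contributes at most $k\beta+|D|\beta+|D|k\beta/K\le(2k+|D|)\beta$ to the cost. There are two cases.

**Case 1:** $y\le72\epsilon$. Then $\beta=O(1)$, and the contribution is $O(K)=O(h)$.

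**Case 2:** $y>72\epsilon$. Every near $l$ has $\xi_l\ge y/2$, so (8) gives $\beta=O(\xi_l^2/\epsilon^2)=O(v_lM_l)$. The contribution is at most $6\nu\beta=O(\sum_lv_lM_l)=O(T)$. ∎

**Lemma 11.** $\bar t\le\theta+\gamma/2$.

*Proof.* Since $2^{-J}\le\gamma/4$, it suffices to show that $b+z<t$ at every midpoint $t\ge\theta+\gamma/4$. Let $d=t-G(t)$. As $S^*$ is top at $(\mathbf v,\theta+\gamma/4)$, (1) and Observation 1 give
$$d\ge\frac{W\gamma}4=\frac14\Big(\frac\sigma{\sqrt h}+\frac{r^*}h\Big).\tag{9}$$

In Probe$(A,t,1)$ we have $\mu\le\theta<t$, so the output is not $[2t,\infty)$. Also $\mu\le\sigma$. We claim that
$$q\le2\sigma^2+O(hd^2),\qquad\rho\le r^*+O(hd).\tag{10}$$
This is clear if $A\subseteq S^*$. Otherwise the instance is contested. Let $\xi_i=x_i(\theta)$, and for $j\in S_t\setminus S^*$ let $d_j=\min_{i\in S^*}\xi_i^2-\xi_j^2$. By (5),
$$d_j\ge2\xi_j\sqrt{(r_j-\theta)/M_j}+(r_j-\theta)/M_j.$$
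Hence $\xi_j^2(r_j-\theta)=O(hd_j^2)$ and $r_j-\theta=O(hd_j)$. Since $|S_t\setminus S^*|\le|S^*\setminus S_t|$,
$$\sum_jd_j\le\theta-\sum_{i\in S_t}\xi_i^2\le\theta-G(t)\le d.$$
This gives the bound on $\rho$. It also gives
$$q\le\sigma^2+\sum_j\xi_j^2\big(\theta+(r_j-\theta)\big)\le\sigma^2+\theta^2+O(hd^2),$$
which proves (10).

By Lemma 4, (9) and (10), we get $b-\mu=O(d\sqrt{h/T})<d/2$. Lemma 10 now gives $b+z<G(t)+d=t$. ∎

By Lemmas 9 and 11, Step 4 yields $(\hat S,\hat z)=(S^*,0)$.

**Lemma 12.** $\underline t\ge t_-$.

*Proof.* Assume $t_->0$, and write $\gamma_c=\gamma_c(h)$. The quantity $\theta_c-\gamma_c$ is constant for $c\ge1$, and proportional to $c$ for $c\le\min_{i\in S^*}r_i$. By Lemma 8(a), we therefore have $t_-=\theta_c-\gamma_c$ for some cap $c\in[\gamma/2,1]$. Step 5 tries this cap, and $\gamma_c\ge\gamma/(4Kh)\ge2\cdot2^{-J}$. So it suffices to show that, for this cap, $a>t$ at every midpoint $t\le\theta_c-\gamma_c/2$.

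Let $d=W(\theta_c-t)\ge W\gamma_c/2$. In Probe$(S^*,t,c)$ we have
$$\mu=t+d\le\sigma_c+d,\qquad q=\sigma_c^2+d\theta_c\le(\sigma_c+d)^2,\qquad\rho=\min\{c,r^*\}.$$
The output is either $[2t,\infty)$, or an interval that contains $t+d$ and has length $O(d\sqrt{h/T})<d$. In both cases $a>t$. ∎

By Lemmas 9 and 12, the test in Step 6 succeeds. So the algorithm stops in a round with $T=O(H_*)$. A round makes $O(J^2)$ calls to Sample and Probe, each with $O(TL)$ pulls. Summing over the doubling budgets gives the bound $\Gamma$.

**Running Time.** Apart from its pulls, the algorithm sorts lists, takes medians, and forms assortments from sample vectors with entries at most $4^J=(KT)^{O(1)}$. All of this takes time polynomial in $N$ and $\Gamma$. This completes the proof of Theorem 5.

## 4 Lower Bound

Fix $K$ and the rewards. An algorithm is *$\delta$-correct* if it outputs a wrong assortment with probability at most $\delta$ on every preference vector in $(0,1]^N$ with a unique best assortment.

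**Theorem 13.** Let $\mathbf v$ be any instance with $\max_iv_i\le1-\kappa$.

1. If a $0.4$-correct algorithm, run on $\mathbf v$, outputs $S^*$ within $n$ pulls with probability at least $0.6$, then $n+1=\Omega(H_*)$.
2. Let $\delta\le0.1$. On $\mathbf v$, the expected number of pulls of a $\delta$-correct algorithm that almost surely outputs an assortment is at least
$$\Big(\Omega(H_*)-|S^*|-\max_{i\in S^*}\frac1{v_i}\Big)\ln\frac1\delta.$$

Part 1 matches Theorem 5 up to logarithmic factors, instance by instance and for all $K$. Part 2 shows that the factor $\ln(1/\delta)$ is also needed once $H_*$ dominates the two subtracted terms.

The proof is in Appendix B. It assigns to an algorithm a vector of cost $O(n)$ that records how much each item was observed. If this cost is much smaller than $H_*$, we construct an instance with a different best assortment that the algorithm cannot distinguish from $\mathbf v$.

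**Remark 14.** The margin $\kappa$ cannot be dropped. Let $N=K\ge2$, $r_1=\dots=r_{K-1}=1$ and $r_K=(K-\frac54)/(K-\frac14)$. The best assortment is $[K]$ if $v([K-1])<K-\frac54$, and it is $[K-1]$ under the all-ones vector. For $l<K$, let $\mathbf v^{(l)}$ be the all-ones vector with entry $l$ changed to $\frac12$.

An algorithm designed for $\mathbf v^{(l)}$ confirms that $v_l<\frac34$ with $O(1)$ pulls, and runs Algorithm 3 if this check fails. Now take any $0.4$-correct algorithm and stop it after $n\le\alpha(K-1)$ pulls, with $\alpha$ as in Lemma 16. Under the all-ones vector its exposures (Appendix B) sum to at most $n$, so some $l<K$ has exposure at most $\alpha$. By Lemma 16, on $\mathbf v^{(l)}$ it fails to output $[K]$ within $n$ pulls with probability above $\frac12$. Thus every algorithm loses a factor $\Omega(K)$ on some $\mathbf v^{(l)}$.

## 5 Concluding Remarks

First, our bounds leave logarithmic factors open. Theorem 5 has a factor $\ln^2(3KH_*)$ that the bounds of Karpov and Zhang and of Yang do not have, so theirs can be smaller by this factor when the complexities are of the same order. Interleaving the three algorithms, each with confidence parameter $\delta/3$, attains the best of the three bounds.

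Second, Theorem 5 holds on all of $(0,1]^N$, but Remark 14 rules out instance optimality when preferences can equal $1$. It is open whether optimality up to relabeling the items can be achieved there.

## Appendix A: More Preliminaries

### A.1 Tools in Probability Theory

**Lemma 15 (Janson 2018).** Let $X$ be a sum of independent geometric variables on $\{1,2,\dots\}$ whose smallest success probability is $p_*$. Then $\exp(-p_*\mathbb E[X](\lambda-1-\ln\lambda))$ bounds $\Pr[X\ge\lambda\mathbb EX]$ for $\lambda\ge1$, and it bounds $\Pr[X\le\lambda\mathbb EX]$ for $0<\lambda\le1$.

If $X$ counts the pulls in $L$ epochs on each set of a fixed list, then $p_*\mathbb EX\ge L$. So $X$ is within a factor $2$ of its mean with probability $1-2e^{-\Omega(L)}$.

### A.2 Proof of Lemma 2

Let $g$ be the minimum of $|r_i-\theta|$, taken over $S^*$ if $|S^*|=K$ and over $[N]$ otherwise. If $|S^*|=K<N$, define
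$$D_i=\begin{cases}\eta_i-\eta^{(K+1)},&i\in S^*,\\ \eta^{(K)}-\eta_i,&i\notin S^*,\end{cases}\qquad m_i=\frac{144}{D_i^2}.$$
Otherwise let $\mathbf m=0$. We claim that $h=4/g^2+\operatorname{cost}(\mathbf m)$ is sufficient.

Since $\sigma^2\le\theta\le1$, every $t$ in the window has $|t-\theta|\le2/\sqrt h\le g$. So $t\in[0,1]$, and no deletion or feasible insertion increases the sum. If $|S^*|<K$, no swap does either. If $|S^*|=K<N$, then every $\mathbf w$ in the box satisfies
$$|w_i(r_i-t)-\eta_i|\le3/\sqrt{m_i}+2/\sqrt h\le D_i/2.$$
As $\eta_i-\eta_j\ge\max\{D_i,D_j\}$ for $i\in S^*$ and $j\notin S^*$, again no swap increases the sum. This proves the claim.

By definition, $\Delta_i\le D_i$ and $\min_i\Delta_i\le g$. So $h=O(H_2)$. By (1), every assortment satisfies $\theta-R(S,\mathbf v)\le\theta-\sum_{i\in S}\eta_i$. Applying this to single swaps, deletions and insertions gives $\Delta'_i\le D_i$ and $\min_i\Delta_i'\le g$. So $h=O(H_{\rm yang})$. ∎

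### A.3 The Examples

In Example 1, $\theta=\frac12$, and all gaps $\Delta_i$ and $\Delta_i'$ are $\Theta(1/K)$. Let $s=\theta-t_-(h)$. Then $s=\Theta(h^{-1/2})$, since $\theta_c\le\frac14$ for $c\le\frac12$. Provided $t_+(h)\le1$, which holds for $h\ge4$, the box must satisfy exactly
$$w_i(\tfrac12+s)\ge w_js\qquad(i\le K<j).$$

For the upper bound, take $m_i=4K$, so that $w_i\ge1/(4K)$. If $s\le1/(16K)$, then $m_j=0$ works, at cost $O(K)$. If $s\le1/32$, then $m_j=32Ks$ works because $w_j\le2/K+2/m_j$, at cost $O(K+Ns)$.

For the lower bound, the condition forces $m_i>K$, so $h\ge K$. It also forces $w_j\le1/(Ks)$. So either $Ks\le1$, which gives $h=\Omega(K^2)$, or $m_j\ge Ks$ for all $j>K$. In the latter case $h\ge Ns$, which gives $h=\Omega(N^{2/3})$.

In Example 2, $h\ge4$ gives $\gamma_1(h)\le1/W=1-\theta$, so $t_+(h)\le1$. Taking $m_i=16$ for all items gives $\sqrt{w_i}\ge\frac34\ge\sqrt{w_j}$ for $i\le K<j$. The cost is $O(K+N/K)$.

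### A.4 Proof of Lemma 3

The expected number of pulls is at most $L(1+\operatorname{cost}(\mathbf m))$, so the first claim follows from Lemma 15.

For a purchase count $X$ with mean $v\le1$, and for $|s|\le\frac14$,
$$\ln\mathbb Ee^{sX}=-\ln(1-v(e^s-1))\le vs+2vs^2.$$
Here we used $-\ln(1-x)\le x+x^2$ for $x\le\frac12$. By the Chernoff bound, the average $\hat v$ of $n$ independent copies satisfies
$$\Pr[|\hat v-v|\ge a]\le2\exp(-n\min\{a^2/v,\,a\}/8).$$
If $|\sqrt{\hat v}-\sqrt v|>b$, then $|\hat v-v|\ge b\max\{b,\sqrt v\}$. This has probability at most $2e^{-nb^2/8}$. Take $n=Lm_i$ and $b=m_i^{-1/2}$, and apply a union bound. ∎

### A.5 Proof of Lemma 4

The pull bound follows from the cutting rule. Let $\pi_i=(1-t/r_i^c)_+$.

An epoch can be generated by Poisson clocks of rates $v_i$, stopped at an independent exponential time of mean $1$. So, given the kept set $B$ and weights $a_i\ge0$, the second moment of $\sum_ia_iX_i$ is $\sum_{i\in B}v_ia_i^2+2(\sum_{i\in B}v_ia_i)^2$. Averaging over $B$ and using $v_i\le1$ gives
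$$\operatorname{Var}\Big(\sum_ia_iX_i\Big)\le3\sum_i\pi_iv_ia_i^2+\Big(\sum_i\pi_iv_ia_i\Big)^2.$$
Hence $\mathbb EY=\mu$, $\mathbb EZ=q$, $\operatorname{Var}Y\le3q+\mu^2$ and $\operatorname{Var}Z\le3\rho^2q+q^2$.

Imagine every batch run to its end. By Chebyshev's inequality, with probability at least $31/32$ its averages satisfy
$$|\bar Y-\mu|\le\sqrt{(3q+\mu^2)/T},\qquad|\bar Z-q|\le\sqrt{(3\rho^2q+q^2)/T}.\tag{11}$$
A trial has $\sum_i\pi_iv_i\le\mu/t$ purchases in expectation. So if $\mu\le2t$, a batch is cut with probability at most $1/32$, by Markov's inequality. By Hoeffding's inequality, with probability $1-2e^{-\Omega(L)}$ both of the following hold.

- At most $L/8$ batches violate (11).
- If $\mu\le2t$, at most $L/8$ batches are cut.

On this event an output in Step 3 contains $\mu$. Otherwise the medians $\hat\mu$ and $\hat q$ satisfy (11). Since $T\ge16$, the second inequality gives $|\hat q-q|\le q/2+3\rho^2/T$, so
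$$q\le\bar q\le3q+12\rho^2/T.$$
The first inequality then gives $|\hat\mu-\mu|\le\frac43(\sqrt{3\bar q}+\hat\mu)/\sqrt T$ and $\hat\mu\le2\mu+\sqrt q$. So the output contains $\mu$ and has the stated length. ∎

## Appendix B: Proof of Theorem 13 (The Lower Bound)

Let $U_1,U_2,\dots$ be the assortments pulled by an algorithm running on $\mathbf v$. Define the *exposure* of item $i$, and the associated distance, by
$$e_i=\mathbb E\sum_s\frac{\mathbf 1[i\in U_s]}{1+v(U_s)},\qquad D_{\mathbf e}(\mathbf w)=\sum_ie_i(\sqrt{w_i}-\sqrt{v_i})^2.$$
If the expected number of pulls is at most $n$, then each of $\max_ie_i$, $\sum_iv_ie_i$ and $\sum_ie_i/K$ is at most $n$. So $\operatorname{cost}(\mathbf e)\le3n$.

The first lemma is a standard change of measure in Hellinger distance.

**Lemma 16.** There is an absolute constant $\alpha>0$ with the following property. Let $\mathbf v,\mathbf w\in(0,1]^N$. If an algorithm makes a bounded number of pulls and $D_{\mathbf e}(\mathbf w)\le\alpha$, then every event of probability at least $0.6$ under $\mathbf v$ has probability above $0.5$ under $\mathbf w$.

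*Proof.* Let $p_s$ and $p_s'$ be the outcome distributions of $U_s$ under $\mathbf v$ and $\mathbf w$. Their square roots are the normalizations of the vectors $a=(1,(\sqrt{v_i})_{i\in U_s})$ and $b=(1,(\sqrt{w_i})_{i\in U_s})$. Hence
$$\|\sqrt{p_s}-\sqrt{p_s'}\|^2\le4\|a-b\|^2/\|a\|^2.$$

Let $o_s$ be the $s$-th outcome and $Z_s=\sqrt{p_s'(o_s)/p_s(o_s)}-1$, with $Z_s=0$ after the algorithm stops. Under $\mathbf v$, conditionally on the past and on $U_s$, both $\mathbb EZ_s^2$ and $-2\mathbb EZ_s$ equal $\|\sqrt{p_s}-\sqrt{p_s'}\|^2$. So $\mathbb E\sum_sZ_s^2\le4\alpha$. Splitting $\sum_sZ_s$ into a martingale and a drift gives $\mathbb E|\sum_sZ_s|\le2\sqrt\alpha+2\alpha$.

For small $\alpha$, both $\sum_sZ_s^2$ and $|\sum_sZ_s|$ are therefore at most $0.01$ with probability at least $0.95$. We have $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$, so in that case the likelihood ratio $\prod_s(1+Z_s)^2$ is at least $\exp(-0.04)$. Finally, $0.55\exp(-0.04)>0.5$. ∎

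The second lemma constructs the alternative instance.

**Lemma 17.** Suppose $\max_iv_i\le1-\kappa$. Let $n\ge\kappa^{-2}$, and let $\mathbf e\ge0$ be any vector with $\operatorname{cost}(\mathbf e)\le n$. Call $\mathbf w\in[0,1]^N$ *admissible* if $D_{\mathbf e}(\mathbf w)\le1$ and $w_j\ge v_j$ for all $j\notin S^*$. If $H_*>12\cdot56^2n$, then $S^*$ is not optimal under some admissible $\mathbf w$.

We first deduce the theorem. The vector from Lemma 17 can be perturbed arbitrarily little so that it lies in $(0,1]^N$ and has a unique best assortment different from $S^*$. This is because $R(S,\cdot)-R(S',\cdot)$ is a nonzero rational function whenever $S\ne S'$.

*Part 1.* Stop the algorithm after $n$ pulls, and let $\mathbf e$ be its exposure vector. Suppose $H_*$ exceeds a large constant times $n+1$. Lemma 17, applied to $2\mathbf e/\alpha$, gives an instance $\mathbf w$ with a different best assortment and $D_{\mathbf e}(\mathbf w)\le\alpha$. By Lemma 16, the algorithm outputs $S^*$ on $\mathbf w$ with probability above $0.5$. This contradicts $0.4$-correctness.

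*Part 2.* Let $n<\infty$ be the expected number of pulls. Put
$$e_i'=\frac{12e_i}{\ln(1/\delta)}+\frac{4\cdot\mathbf 1[i\in S^*]}{v_i},\qquad\text{so that}\qquad\operatorname{cost}(\mathbf e')=O\Big(\frac n{\ln(1/\delta)}+|S^*|+\max_{i\in S^*}\frac1{v_i}\Big).$$
Suppose $H_*$ exceeds a large constant times $\operatorname{cost}(\mathbf e')$. Lemma 17, applied to $\mathbf e'$, gives $\mathbf w$ with $D_{\mathbf e}(\mathbf w)\le\frac1{12}\ln\frac1\delta$ and $w_i\ge v_i/4$ for all $i$. The relative entropy of one pull of $U$ is
$$\frac{\sum_{i\in U}v_i\ln\frac{v_i}{w_i}}{1+v(U)}+\ln\frac{1+w(U)}{1+v(U)}\le\frac{\sum_{i\in U}\big(v_i\ln\frac{v_i}{w_i}+w_i-v_i\big)}{1+v(U)}\le\frac{3\sum_{i\in U}(\sqrt{w_i}-\sqrt{v_i})^2}{1+v(U)}.$$
The last step uses $\ln(1+x)\ge x-x^2$ with $x=\sqrt{w_i/v_i}-1\ge-\frac12$. So the expected sum of these relative entropies is at most $\frac14\ln\frac1\delta$, and it stays below $\frac12\ln\frac1\delta$ after the perturbation.

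On the other hand, this sum is at least the binary relative entropy between the probabilities of any event of the run under $\mathbf v$ and $\mathbf w$ (Kaufmann, Cappé and Garivier 2016, Lemma 1, with assortments as arms). For the event that the output is $S^*$, that is at least $\ln\frac1{2.4\delta}\ge\frac12\ln\frac1\delta$. This is a contradiction. ∎

*Proof of Lemma 17.* Assume that $S^*$ is optimal under every admissible $\mathbf w$, so that it is top at $(\mathbf w,R(S^*,\mathbf w))$. We show that $h=12\cdot56^2n$ is sufficient. Write $t_\pm=t_\pm(h)$ and $D=D_{\mathbf e}$. By (2), every cap $c$ satisfies
$$\sum_{i\in S^*}e_iv_i(r_i^c)^2\le2\theta_c^2\sum_{i\in S^*}e_iv_i+2\max_ie_i\sum_{i\in S^*}v_i(r_i^c-\theta_c)^2\le2n\sigma_c^2.\tag{12}$$
The vectors $\mathbf w^-,\mathbf w^+,\mathbf w'$ below agree with $\mathbf v$ outside $S^*$. We write $s^-,s^+,s'$ for the expected rewards of $S^*$ under them.

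**Lowering the reward.** We find $\mathbf w^-$ with $D(\mathbf w^-)\le\frac14$ and $s^-\le t_-$. For a cap $c$ to be chosen, let $w_i^-=v_i(1-r_i^c/c)$ on $S^*$, and put $\psi(c)=\sigma_c^2/c^2$. By (12), $D(\mathbf w^-)\le2n\psi(c)$. Items of $S^*$ with $r_i\ge c$ have $w_i^-=0$, so capping the rewards does not change $s^-$. Applying (1) to the capped rewards with $t=\theta_c$ gives
$$s^-\le\theta_c-\sigma_c^2/(cW).$$

If $\psi(c)\le1/(8n)$ for all caps, choose $c\le r_N$. Then $s^-=0\le t_-$.

Otherwise, since $\psi(c)\to0$ as $c\to\infty$, we can choose $c$ with $\psi(c)\le1/(8n)<\psi(c/2)$. By (2), $\sigma_c^2/W$ is the variance of the capped reward of one pull of $S^*$. Capping is $1$-Lipschitz, so $\sigma_c\ge\sigma_{c/2}$, and hence $\psi(c)>1/(32n)$. Therefore
$$\frac{\sigma_c^2}c=\frac12\Big(\sigma_c\sqrt{\psi(c)}+c\,\psi(c)\Big)\ge\frac{\sigma_c}{\sqrt h}+\frac ch.$$
This gives $s^-\le\theta_c-\gamma_c(h)\le t_-$.

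**Raising the reward.** Let $n'=12n$, and let $i^*\in S^*$ have reward $r^*$. On $S^*$ put
$$w_i^+=v_i\Big(1+\frac{r_i}{\sigma\sqrt{n'}}\Big)+\frac{\mathbf 1[i=i^*]}{n'}.$$
Then $\sqrt{w_i^+}-\sqrt{v_i}\le\big(\sqrt{v_i}\,r_i/(2\sigma)+\mathbf 1[i=i^*]\big)/\sqrt{n'}$, so (12) gives $D(\mathbf w^+)\le3n/n'=\frac14$. Since $v_ir_i=v_i\theta+\eta_i\le2\theta\le2\sigma$, we have $w_i^+-v_i\le3/\sqrt{n'}\le\kappa$. So $\mathbf w^+$ is admissible.

Since $\sum_{i\in S^*}v_ir_i=W\theta\le W\sigma$, we also have $1+w^+(S^*)\le2W$. By (1),
$$s^+-\theta\ge\frac1{2W}\Big(\frac\sigma{\sqrt{n'}}+\frac{r^*-\theta}{n'}\Big)\ge\frac{\gamma_1(n')}4\ge14\gamma_1(h).\tag{13}$$
Optimality under $\mathbf w^+$ gives $r_i\ge s^+\ge t_+$ for all $i\in S^*$. So no deletion increases the sum anywhere in the window.

**Reducing to swaps.** If $r_j\le t_-$ for all $j\notin S^*$, then $\mathbf m=0$ shows that $h$ is sufficient. So suppose that some $j_0\notin S^*$ has $r_{j_0}>t_-\ge s^-$. Optimality under $\mathbf w^-$ forces $|S^*|=K$.

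We also have $e_iv_i>\frac12$ for every $i\in S^*$. Otherwise, setting coordinate $i$ of $\mathbf w^-$ to zero gives an admissible vector under which $S^*$ has reward at most $s^-$. Swapping $i$ for $j_0$ would then increase the sum.

For $i\in S^*$ let $\rho_i=1/(2\sqrt{e_i})<\sqrt{v_i}$. From $D(\mathbf w^+)\le\frac14$ we get $\sqrt{w_i^+}\le\sqrt{v_i}+\rho_i\le2\sqrt{v_i}$. So $\mathbf w'=\mathbf v-(\mathbf w^+-\mathbf v)/3$ is nonnegative, and
$$\sqrt{v_i}-\sqrt{w_i'}\le\frac{w_i^+-v_i}{3\sqrt{v_i}}\le\sqrt{w_i^+}-\sqrt{v_i}.$$
Thus $D(\mathbf w')\le\frac14$. By (1), $\theta-s'\ge(s^+-\theta)/3$.

**Checking the swaps.** Take $\mathbf m=1024\,\mathbf e$, whose cost is at most $h$. Fix $\mathbf w\in\operatorname{Box}(\mathbf m)$, $i\in S^*$ and $j\notin S^*$. Let $b=\max\{w_j,v_j\}\le1$. Then $e_j(\sqrt b-\sqrt{v_j})^2\le\frac14$, so each vector used below stays admissible when its coordinate $j$ is set to $b$. Put
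$$g=r_i-\theta,\qquad\zeta=v_i-(\sqrt{v_i}-\rho_i)^2\ge\rho_i\sqrt{v_i},\qquad f(t)=v_i(r_i-t)-b(r_j-t).$$
We bound the affine function $f$ at three points.

- Start from $\mathbf v$, lower coordinate $i$ by $\zeta$, and set coordinate $j$ to $b$. By (1), the reward of $S^*$ is at most $\theta-\zeta g/W$. The reward of $S^*\setminus\{i\}\cup\{j\}$ is $\theta-f(\theta)/(W-v_i+b)$. Since $W-v_i\ge W/2$, optimality of $S^*$ gives $f(\theta)\ge\zeta g/2$.
- Start from $\mathbf w^+$ and set coordinate $j$ to $b$. Since $w_i^+-v_i\le3\rho_i\sqrt{v_i}\le3\zeta$, the swap inequality gives $f(s^+)\ge-3\zeta g\ge-6f(\theta)$.
- Start from $\mathbf w'$ and set coordinate $j$ to $b$. Since $w_i'\le v_i$, the swap inequality gives $f(s')\ge0$.

By (13), every $t$ in the window has $|t-\theta|\le(s^+-\theta)/14\le g/14$. Linear interpolation between the three points gives $f(t)\ge f(\theta)/2\ge\zeta g/4$. The box gives $\sqrt{w_i}\ge\sqrt{v_i}-\rho_i/16$, so $w_i\ge v_i-\zeta/8$. As $0\le r_i-t\le2g$,
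$$w_i(r_i-t)\ge v_i(r_i-t)-\zeta g/4\ge b(r_j-t).$$
If $r_j\ge t$, the right side is at least $w_j(r_j-t)$. If $r_j<t$, then $w_j(r_j-t)\le0\le w_i(r_i-t)$. So no swap increases the sum, and $h$ is sufficient. ∎
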